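\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Lossless Hierarchical Federated Learning:\\ How Often the Cloud Must Be Contacted}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical Federated Learning saves cloud communication by aggregating at edge servers, and pays with a deviation from centralized training. We determine how many rounds each level needs if the system must output all $K$ iterates of centralized SGD to accuracy $\eps$. For convex $\beta$-smooth losses and step sizes $\eta_k$, let $S=\beta\sum_k\eta_k$ and $\tau=\ln(K/\eps)$. Our algorithm HierTrack uses $O(\chi_e\sqrt{S\tau}+\tau)$ cloud rounds and $O(\chi_c\sqrt{S\tau}+\tau)$ edge rounds. Here $\chi_e^2$ and $\chi_c^2$ are chi-square divergences of one edge server and one of its clients from the global distribution. Both bounds are minimax optimal up to constants when the step and batch sizes are constant. Under label skew, with a fixed number of edge servers, the cloud rounds are determined by the mass $m$ of the classes that the best edge server lacks. For a finite edge dataset of $n$ random samples, $m$ becomes $m+1/n$, up to logarithmic factors. In particular, with single-class clients and IID edges, logarithmically many cloud rounds suffice, while every first-order protocol without an edge layer needs at least of order $\sqrt S$.
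\end{abstract}

\section{Introduction}
Federated Learning (FL) trains a model on data that stay with the clients \cite{mcmahan}. Liu, Zhang, Song and Letaief \cite{liu} placed edge servers between the clients and the cloud. Their HierFAVG algorithm averages at the edge every $\kappa_1$ steps and at the cloud every $\kappa_1\kappa_2$ steps. Following \cite{wang19}, they analyze it through its deviation from a virtual centralized gradient sequence. Their bound and experiments suggest that the cloud can be contacted rarely when the edge datasets are close to independent and identically distributed (IID). They left the best choice of the two intervals open.

Later analyses of hierarchical methods bound the loss or the gradient norm \cite{wang22,fang,zhang}. For these goals, it is also known that similar local data save communication \cite{dane,lee,spag,cutkosky}. Such results do not recover the model that centralized training would have produced, and so do not transfer its implicit bias or its stability guarantees. Recovering a sequential run is the aim of serially equivalent SGD \cite{maleki} and of parallel-in-time methods \cite{parareal,araujo,gonzalez}. The combiners of \cite{maleki} are exact for quadratic losses, and the fast rates of \cite{gonzalez} use Jacobians and contracting dynamics. For a fixed quadratic, polynomial approximation reproduces $K$ steps in about $\sqrt K$ rounds \cite{sachdeva}. These methods do not relate the number of rounds to the data distribution.

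We therefore ask the question of \cite{liu} over all algorithms. How often must each level communicate for the deviation to be negligible? Which measure of non-IIDness decides this? Does the edge layer achieve anything that no cloud-based protocol can?

For convex losses we give the following answers. The rounds needed at a level are proportional to the $\chi$-divergence of the data below it, and one algorithm attains this at both levels (Theorem~\ref{thm:main}). With an IID edge and the usual step size $K^{-1/2}/\beta$, a constant number of cloud rounds gives inverse polynomial accuracy (Theorem~\ref{thm:iid}). Finite datasets add $1/n$ to the squared divergence (Theorem~\ref{thm:finite}). Theorems~\ref{thm:lb} and~\ref{thm:lbiid} give matching lower bounds. The saving is in rounds, and hence in latency. Theorem~\ref{thm:bits} shows that lossless training permits no comparable saving in traffic.

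\section{Federated Learning Systems}
\subsection{Learning Problem}
There are $N$ clients, divided equally among $L\ge2$ edge servers, and one cloud server. Client $i$ draws samples from a distribution $P_i$. Let $P^\ell$ be the average of the $P_i$ under edge $\ell$, and let $P$ be the average over all clients. The sample loss $f(w;\xi)$ is convex and $\beta$-smooth in $w\in\mathbb R^d$. The global loss is $F=\E_P f(\cdot\,;\xi)$.

The centralized sequence is
\begin{equation}\label{eq:sgd}
u(0)=w_0,\qquad u(k+1)=u(k)-\eta_k\nabla f_k(u(k)),\qquad 0\le k<K,
\end{equation}
with $0<\eta_k\le1/\beta$. The minibatch losses $f_k$ are independent averages of sample losses, with $\E f_k=F$. In the \emph{standard scheme}, every client contributes the same number of independent samples, $b$ per edge and $M=Lb$ in total. Then \eqref{eq:sgd} is HierFAVG with $\kappa_1=\kappa_2=1$. The full batch $f_k=F$ is also allowed. For $K\ge2$ and $0<\eps\le1/2$, put
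\[
S=\beta\sum_k\eta_k,\qquad \tau=\ln(K/\eps),\qquad \sigma^2=\max_k\E\|\nabla f_k(w_0)\|^2<\infty .
\]

\begin{definition}[Lossless protocol]
A protocol is \emph{$\eps$-lossless} if, for every such loss, it outputs $w(1),\dots,w(K)$ with
$\E\max_k\|w(k)-u(k)\|^2\le\eps^2\sigma^2/\beta^2$.
\end{definition}

The protocol must follow the run \eqref{eq:sgd} for the minibatches actually drawn. Let $U=\max_k\|u(k)-w_0\|$. Gradient steps are nonexpansive, so $U\le\sum_k\eta_k\|\nabla f_k(w_0)\|$ and
\begin{equation}\label{eq:U}
\E U^2\le K^2\sigma^2/\beta^2 .
\end{equation}

\subsection{Rounds and Data Divergence}
In an \emph{edge round}, each edge server exchanges messages with its clients. In a \emph{cloud round}, which also counts as an edge round, all parties exchange messages. A request and its reply take two rounds. A message may contain many vectors, but clients never send samples. A \emph{node} is a client or an edge server.

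\begin{definition}[Divergence]\label{def:div}
A node has \emph{divergence at most} $\chi\in[0,1]$ if, for each $k$, it can form from its own data a random surrogate $g_k=\sum_j\lambda_jf(\cdot\,;\xi_j)$, with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1/(\eta_k\beta)$, such that
\[
\E g_k=\E_P[\,q(\xi)f(\cdot\,;\xi)\,],\qquad 0\le q\le2,\qquad \E_P(q-1)^2\le\chi^2 .
\]
Surrogates and $f_k$ may share samples, but different steps use independent randomness.
\end{definition}

There are three basic examples.
\begin{enumerate}
\item Every node has divergence at most $1$, by taking $g_k=0$.
\item In the standard scheme, edge $\ell$ may use its own part of the minibatch if $q=dP^\ell/dP\le2$. Then $\chi^2$ is Pearson's divergence, and $q$ need not be known. Edge-IID data have $\chi=0$.
\item Under \emph{label skew}, all $P_i$ are mixtures of the same class distributions, and a node can sample from any class that it has. It draws a class from the global proportions, and uses a sample of that class if it has the class, or zero otherwise. Then $\chi^2$ is its \emph{missing mass}, the global probability of the classes that it lacks.
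\end{enumerate}

\subsection{The HierTrack Algorithm}
Fix a \emph{host} client of divergence at most $\chi_c$, whose edge server has divergence at most $\chi_e$. The edge server can use the client's surrogate, so we assume $\chi_e\le\chi_c$. Call the two surrogates $g_k^0$ and $g_k^1$, and split
\[
f_k=h_k^0+h_k^1+h_k^2,\qquad h_k^0=g_k^0,\quad h_k^1=g_k^1-g_k^0,\quad h_k^2=f_k-g_k^1 .
\]
In the algorithm and in all proofs we rescale to $\beta=1$. For the upper bounds we also translate to $w_0=0$.

The host refines an estimate $z_r(0),\dots,z_r(K)$ of the whole trajectory in \emph{sweeps} $r=1,\dots,R$. Gradients of $h^0,h^1,h^2$ are refreshed every $a_0=1$, $a_1=\kappa_1$ and $a_2=\kappa_1\kappa_2$ sweeps, respectively. These intervals and a memory length $\Lambda=2^J$ are powers of two with
\begin{equation}\label{eq:cond}
a_1\chi_c\le1,\qquad a_2\chi_e\le1,\qquad \Lambda\ge C_0a_2,\qquad C_0=2^{15}.
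\end{equation}
For $a\in\{1,2,4,\dots,\Lambda\}$, let $c_a=\Lambda/a$ if $a\in\{a_0,a_1,a_2\}$, and $c_a=\Lambda/(a(J+1))$ otherwise. Thus $\sum_aac_a\le4\Lambda$. Put $p_a=\min\{1,C_0/c_a\}$ and $\gamma_j=48/(a_j\Lambda)$.

For a sequence $v=(v_r)_{r\le R}$, define the delay, the difference and the extrapolation by
\[
(Tv)_r=v_{r-1},\qquad \partial_a=I-T^a,\qquad \Pi_a=2T^a-T^{2a}=I-\partial_a^2 .
\]
Each step $k$ is evaluated in only a few sweeps. To choose them, draw a phase $\varphi$ uniformly from $\{0,\dots,\Lambda-1\}$ and variables $\zeta_a\sim\mathrm{Bernoulli}(p_a)$ for $a<\Lambda$, all independent and fresh for each $k$. Let $(H^av)_r=v_{r'}$, where $r'$ is the largest integer at most $r$ with $r'\equiv\varphi\pmod a$. Set
\[
H_k=H^\Lambda+\sum_{a<\Lambda}\frac{\zeta_a}{p_a}\,(H^a-H^{2a}).
\]
Let $a^*$ be the least $a$ with $\zeta_a=1$, or $\Lambda$ if there is none. Then $H_k$ reads only indices $r\equiv\varphi\pmod{a^*}$. We call these pairs $(r,k)$ \emph{marked}.

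Write $z(k)=(z_r(k))_{r\le R}$, and likewise $x(k)$ for the query points. Both are zero when $r\le0$ or $k=0$. At indices $r\ge1$ they are defined by
\begin{align}
z(k)&=x(k)+\sum_ac_a\,\partial_ax(k),\label{eq:x}\\
z(k+1)&=z(k)-\eta_k\sum_{j=0}^2\Big[\Pi_{a_j}H_k\nabla h_k^j(x(k))+\gamma_j\,\partial_{a_j}z(k)\Big],\label{eq:z}
\end{align}
where gradients act entrywise. Equation \eqref{eq:x} makes $x_r(k)$ an average of $z_r(k)$ and earlier query points.

\begin{algorithm}[h]
\caption{Hierarchical Trajectory Tracking (HierTrack)}\label{alg}
\begin{algorithmic}[1]
\State Collect $\nabla g_k^0(0)$, $\nabla g_k^1(0)$ and $\nabla f_k(0)$ at the host, for all $k$
\For{$r=1,\dots,R$}
\State The host computes $z_r(k)$ and $x_r(k)$ for $k=1,\dots,K$ from \eqref{eq:x} and \eqref{eq:z}
\State The host evaluates $\nabla g_k^0(x_r(k))$ for the marked pairs $(r,k)$
\State \textbf{if} $\kappa_1$ divides $r$, its edge server returns $\nabla g_k^1$ at the marked points of the last $\kappa_1$ sweeps
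\State \textbf{if} $\kappa_1\kappa_2$ divides $r$, the cloud returns $\nabla f_k$ at the marked points of the last $\kappa_1\kappa_2$ sweeps
\EndFor
\State \Return $w(k)=z_R(k)$ for $k=1,\dots,K$
\end{algorithmic}
\end{algorithm}

Entry $r$ of \eqref{eq:z} uses $\nabla h_k^j$ only at indices up to $r-a_j$, so Algorithm~\ref{alg} has every gradient when it is needed. If $g_k^0=0$, the edge server can do the host's work.

Gradient extrapolation at averaged query points comes from Lan and Zhou \cite{lan}. Extrapolation and damping on several time scales appear in \cite{zhang}. The operator $H_k$ is a randomized telescoping sum in the sense of \cite{rhee}.

\section{Convergence Analysis of HierTrack}
The analysis advances in the step index $k$ and treats all sweeps as one state. This state is independent of the randomness of step $k$, although every sweep reuses the same samples.

\subsection{Definitions}
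Let $D(x,y)=F(x)-F(y)-\ip{\nabla F(y)}{x-y}$. For sequences we use the inner product
\[
\ip{v}{v'}=\sum_{r\le R}\rho^r\ip{v_r}{v_r'},\qquad \rho=e^{1/(32\Lambda)},
\]
and we identify a vector with a constant sequence. For $a\le\Lambda$,
\begin{equation}\label{eq:norms}
\|T^a\|^2\le\rho^a\le1.04,\qquad \rho^a-1\le\frac a{16\Lambda},\qquad \|\partial_a\|^2\le4.1,\qquad \|\Pi_a\|^2\le9.5,\qquad \sum_{r\le0}\rho^r\le33\Lambda .
\end{equation}
Put $\Gamma_a(e)=(1+\rho^a)\|e\|^2-2\ip{e}{T^ae}$. Both $T^a$ and its adjoint have squared norm at most $\rho^a$, so
\begin{equation}\label{eq:Gamma}
\|\partial_ae\|^2\le\Gamma_a(e),\qquad \|\partial_a^*e\|^2\le\Gamma_a(e),\qquad 2\ip{e}{\partial_ae}\ge\Gamma_a(e)-\frac a{16\Lambda}\|e\|^2 .
\end{equation}
For a bounded sequence $x$ and a vector $u$, define the nonnegative quantities
\[
\cE_0=\ip{x-u}{\nabla F(x)-\nabla F(u)},\qquad \cE_a=\sum_{r\le R}\rho^rD(x_{r-a},x_r),\qquad \cE=\sum_ac_a\cE_a .
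\]

\subsection{Convergence}
The first lemma is where the data distribution enters. The less often a term is refreshed, the smaller its mean is.

\begin{lemma}[Divergence]\label{lem:div}
For vectors $x,y$ and $j=0,1,2$,
\[
\eta_k\,\E\|\nabla h_k^j(x)-\nabla h_k^j(y)\|^2\le16D(x,y),\qquad
\big\|\E[\nabla h_k^j(x)-\nabla h_k^j(y)]\big\|^2\le\frac{8}{a_j^2}D(x,y).
\]
\end{lemma}
\begin{proof}
Each $g\in\{g_k^0,g_k^1,f_k\}$ is convex and $(1/\eta_k)$-smooth. So $\eta_k\|\nabla g(x)-\nabla g(y)\|^2$ is at most twice the Bregman divergence of $g$. That divergence has mean at most $2D(x,y)$, since $q\le2$. The first bound follows.

Next, $\E h_k^j=\E_P[s_jf]$ with $s_0=q_0$, $s_1=q_1-q_0$ and $s_2=1-q_1$, where $q_0,q_1$ are the weights of the two surrogates. The $L^2(P)$ norms of the $s_j$ are at most $2$, $\chi_c+\chi_e$ and $\chi_e$. By \eqref{eq:cond}, each is at most $2/a_j$. Apply the Cauchy--Schwarz inequality and $\E_P\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le2D(x,y)$.
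\end{proof}

\begin{lemma}[Sampling]\label{lem:samp}
For a fixed sequence $v$, we have $\E H_kv=v$ and
$\E\|(H_k-I)v\|^2\le\frac{1.04}{C_0}\sum_ac_a\|\partial_av\|^2$.
\end{lemma}
\begin{proof}
Given $\varphi$, the mean telescopes to $H^1v=v$, and the variance is $\sum_{a<\Lambda}(1/p_a-1)\|(H^a-H^{2a})v\|^2$. Entry $r$ of $(H^a-H^{2a})v$ is either zero or $(\partial_av)_{r-i}$, where $i=(r-\varphi)\bmod a$ is uniform on $\{0,\dots,a-1\}$. Hence
\[
\E\|(H^a-H^{2a})v\|^2\le\frac1a\sum_{i<a}\|T^i\partial_av\|^2\le1.04\,\|\partial_av\|^2 .
\]
Finally, $1/p_a-1\le c_a/C_0$.
\end{proof}

The next lemma is an inequality of Zames--Falb type \cite{zames}. It shows that the averaging \eqref{eq:x} supplies the term $\cE$, which will pay for both stale and sampled gradients.

\begin{lemma}[Averaging]\label{lem:avg}
Let $F$ be any differentiable convex function. Let $z=x+\sum_{a\le\Lambda}c_a\partial_ax$ with $c_a\ge0$ and $\sum_aac_a\le4\Lambda$. Then
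$\ip{z-u}{\nabla F(x)-\nabla F(u)}\ge\frac34\cE_0+\cE$.
\end{lemma}
\begin{proof}
The three-point identity gives
\[
\ip{x_r-x_{r-a}}{\nabla F(x_r)-\nabla F(u)}=D(x_{r-a},x_r)+D(x_r,u)-D(x_{r-a},u).
\]
Sum it with weights $\rho^r$. Since $0\le\sum_r\rho^rD(x_r,u)\le\cE_0$, the result is at least $\cE_a-(\rho^a-1)\cE_0$. By \eqref{eq:norms}, $\sum_ac_a(\rho^a-1)\le1/4$.
\end{proof}

\begin{lemma}[Deviation]\label{lem:dev}
Under \eqref{eq:cond},
\[
\E\max_k\|z_R(k)-u(k)\|^2\le33\Lambda K^2\exp\Big(\frac{9S}{\Lambda^2}-\frac R{32\Lambda}\Big)\,\E U^2 .
\]
This remains true if the sample loss changes with $k$ in a way determined by the randomness of earlier steps.
\end{lemma}
\begin{proof}
Fix $k$ and condition on all earlier steps. This fixes $x=x(k)$, $u=u(k)$, $e=z(k)-u$ and the sample loss. Write $\eta=\eta_k\le1$, $v^j=\nabla h_k^j(x)$ and $\Gamma=\sum_j\gamma_j\Gamma_{a_j}(e)$. At indices $r\ge1$, the next error is $e-\eta V$, where $V=V_0-V_1+V_2+V_3$ and
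\[
V_0=\nabla f_k(x)-\nabla f_k(u),\quad V_1=\sum_j\partial_{a_j}^2v^j,\quad V_2=\sum_j\Pi_{a_j}(H_k-I)v^j,\quad V_3=\sum_j\gamma_j\partial_{a_j}e .
\]

\emph{First-order terms.} Lemma~\ref{lem:avg} gives $\ip e{\E V_0}\ge\frac34\cE_0+\cE$, and Lemma~\ref{lem:samp} gives $\E V_2=0$. For $a=a_j$ we have $c_a=\Lambda/a$. So \eqref{eq:Gamma} and Lemma~\ref{lem:div} give
\[
\ip{e}{\partial_a^2\E v^j}=\ip{\partial_a^*e}{\partial_a\E v^j}\le\frac{\sqrt{8\,\Gamma_a(e)\,\cE_a}}a\le\frac{c_a}6\cE_a+\frac{12}{a\Lambda}\Gamma_a(e).
\]
Summing over $j$ yields $\ip e{\E V_1}\le\frac12\cE+\frac14\Gamma$. By \eqref{eq:Gamma}, $2\ip e{V_3}\ge\Gamma-9\|e\|^2/\Lambda^2$. Together,
\begin{equation}\label{eq:first}
2\ip e{\E V}\ge\tfrac32\cE_0+\cE+\tfrac12\Gamma-9\|e\|^2/\Lambda^2 .
\end{equation}

\emph{Second-order terms.} Cocoercivity gives $\E\|V_0\|^2\le\cE_0$. By \eqref{eq:norms}, \eqref{eq:Gamma}, Lemmas~\ref{lem:div} and~\ref{lem:samp}, and $c_{a_j}\ge C_0$,
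\begin{align*}
\eta\,\E\|V_1\|^2&\le3\cdot4.1\cdot16\sum_j\cE_{a_j}\le600\,\cE/C_0,\\
\eta\,\E\|V_2\|^2&\le9\cdot9.5\cdot1.04\cdot16\,\cE/C_0\le1500\,\cE/C_0,\\
\|V_3\|^2&\le3\sum_j\gamma_j^2\Gamma_{a_j}(e)\le144\,\Gamma/C_0 .
\end{align*}
Since $\|V\|^2\le\frac32\|V_0\|^2+9\sum_{i=1}^3\|V_i\|^2$, we obtain $\eta\,\E\|V\|^2\le\frac32\cE_0+\cE+\frac12\Gamma$. With \eqref{eq:first},
\[
\E\|e-\eta V\|^2\le(1+9\eta/\Lambda^2)\|e\|^2 .
\]

\emph{Summation.} At indices $r\le0$ the next error is $-u(k+1)$, which contributes at most $33\Lambda U^2$ to the squared norm. The initial error is zero. Hence $\E\|z(k)-u(k)\|^2\le33\Lambda Ke^{9S/\Lambda^2}\E U^2$ for all $k$. Keep only the entry $r=R$, which has weight $\rho^R$, and sum over $k$.
\end{proof}

\begin{theorem}[Rounds at each level]\label{thm:main}
With suitable parameters, HierTrack is $\eps$-lossless after $O(\sqrt{S\tau}+\tau)$ sweeps, using
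\[
O\big(\chi_c\sqrt{S\tau}+\tau\big)\ \text{edge rounds}\qquad\text{and}\qquad O\big(\chi_e\sqrt{S\tau}+\tau\big)\ \text{cloud rounds}.
\]
In expectation, each client evaluates $O(K\tau\log^2K)$ minibatch gradients, and each link carries that many vectors. All constants are absolute.
\end{theorem}
\begin{proof}
Let $\Lambda$ be the least power of two that is at least $\max\{C_0,\sqrt{S/\tau}\}$. Let $a_1$ and $a_2$ be the largest powers of two not exceeding $\min\{1/\chi,\Lambda/C_0\}$, for $\chi=\chi_c$ and $\chi=\chi_e$ respectively. Then \eqref{eq:cond} holds and $S/\Lambda^2\le\tau$. By Lemma~\ref{lem:dev} and \eqref{eq:U}, some $R=O(\Lambda\tau)$ suffices.

Apart from the initial request, level $j$ is contacted at most $R/a_j\le2R(\chi+C_0/\Lambda)$ times, which gives the round counts. The expected number of marked pairs for one $k$ is at most
\[
1+\frac R\Lambda+R\sum_{a<\Lambda}\frac{p_a}a\le1+\frac R\Lambda\big(1+C_0J(J+1)\big)=O(\tau\log^2K).\qedhere
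\]
\end{proof}

\begin{remark}
The proof gives two design guidelines, with intervals counted in sweeps.
\begin{enumerate}
\item Take $\kappa_1\asymp1/\chi_c$ and $\kappa_1\kappa_2\asymp1/\chi_e$, both capped at order $1+\sqrt{S/\tau}$.
\item Only one edge server has to be representative. Under label skew it needs to contain every class, in any proportions.
\end{enumerate}
The host also performs $O(KR\log K)$ vector operations and stores $O(KR)$ vectors. We have not optimized these costs or the constants.
\end{remark}

\begin{remark}[Non-convex]
Suppose only that $\tilde f=f+\frac\mu2\|\cdot\|^2$ is convex and $\beta$-smooth, and let $\pi_k=\prod_{j<k}(1+\mu\eta_j)$. Then $u(k)/\pi_k$ is SGD with steps $\eta_k/(1+\mu\eta_k)$ on the convex losses $\tilde f(\pi_k\,\cdot\,;\xi)/\pi_k^2$. So Theorem~\ref{thm:main} holds with $\tau+\mu\sum_k\eta_k$ in place of $\tau$. This is useful only when $\mu\ll\beta$.
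\end{remark}

\subsection{Edge-IID Data}
When $\chi_e=0$, small steps or large batches reduce the cloud rounds further. We use a parareal-type iteration \cite{parareal} with the edge's own minibatch as the cheap model. It spends $O(K)$ edge rounds per sweep.

\begin{theorem}[Edge-IID]\label{thm:iid}
In the standard scheme, suppose that $P^\ell=P$ for some edge $\ell$, and let $\eta=\max_k\eta_k$. There is an $\eps$-lossless protocol with $O\big(1+\tau/\ln(2b/(\eta\beta))\big)$ cloud rounds.
\end{theorem}
\begin{proof}
If $b<48\eta$, use Theorem~\ref{thm:main}. Otherwise let $g_k$ be the part of the minibatch under edge $\ell$. Starting from $x_0(k)=0$ and $x_r(0)=0$, this edge runs
\[
x_r(k+1)=x_r(k)-\eta_k\big[\nabla g_k(x_r(k))+\nabla(f_k-g_k)(x_{r-1}(k))\big],
\]
with one cloud request per sweep. Let $e_r(k)=x_r(k)-u(k)$ and $G_r(k)=\E\ip{e_r(k)}{\nabla F(x_r(k))-\nabla F(u(k))}$. Then $e_r(k+1)=e_r(k)-\eta_k(A+Z)$, where
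\[
A=\nabla g_k(x_r(k))-\nabla g_k(u(k)),\qquad Z=\nabla(f_k-g_k)(x_{r-1}(k))-\nabla(f_k-g_k)(u(k)).
\]
Given the earlier steps, $Z$ has mean zero. Cocoercivity and the independence of the samples give $\E\|A\|^2\le G_r(k)$ and $\E\|Z\|^2\le4G_{r-1}(k)/b$. Using $\|A+Z\|^2\le\frac32\|A\|^2+3\|Z\|^2$,
\[
\E\|e_r(k+1)\|^2\le\E\|e_r(k)\|^2-\tfrac12\eta_kG_r(k)+12\eta_k^2G_{r-1}(k)/b .
\]
Let $\Sigma_r=\frac12\sum_k\eta_kG_r(k)$. Summing over $k$ bounds both $\Sigma_r$ and every $\E\|e_r(k)\|^2$ by $(24\eta/b)\Sigma_{r-1}$. As $\Sigma_0\le K\,\E U^2$, we get $\E\max_k\|e_r(k)\|^2\le K^2(24\eta/b)^r\,\E U^2$. Conclude by \eqref{eq:U}.
\end{proof}

\subsection{Finite Datasets}
Now let $P$ be uniform on a pooled dataset $\cD$ that is split into disjoint parts, as in \cite{liu}. For a fixed split, every edge lacks a constant fraction of the samples. We can still gain from the randomness of the split, however many epochs are run.

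\begin{theorem}[Finite data]\label{thm:finite}
Suppose one edge holds a uniformly random $n$-subset of a set $\cD'\subseteq\cD$ with $|\cD'|=(1-m)|\cD|$. The other samples are placed arbitrarily. Suppose that the minibatches are drawn from $\cD$ independently of the placement, or are full batches, and that $\sigma$ is known. Then
\[
O\Big(\big(1+\sqrt{(m+1/n)S}\big)\ln^{5/2}(Kd/\eps)\Big)
\]
cloud rounds give $\max_k\|w(k)-u(k)\|\le\eps\sigma/\beta$ with probability at least $1-\eps$.
\end{theorem}
\begin{proof}
Rescale to $\sigma=1$. Let $\delta=(\eps/(Kd))^C$ for a large absolute constant $C$, and let $t=\ln(1/\delta)$. If $n<48t$, use Theorem~\ref{thm:main} with $\chi_c=\chi_e=1$ and accuracy $\eps^2$, together with Markov's inequality. So assume $n\ge48t$.

\emph{Step 1: $S\le n/6$.} The edge can simulate $n$ independent uniform draws from $\cD'$, much as in \cite{lee}. After using $i$ distinct samples, it repeats a uniformly chosen one with probability $i/|\cD'|$, and otherwise takes a random unused sample of its own. With probability $\eta_k$, let $g_k=(1-m)f(\cdot\,;\xi)/\eta_k$ for a new draw $\xi$. Otherwise let $g_k=0$.

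With unlimited draws, this satisfies Definition~\ref{def:div} with $q=\mathbf 1_{\cD'}$ and $\chi_e^2=m$. The number of draws has mean $S\le n/6$, so by Chernoff's bound it exceeds $n$ with probability at most $2^{-n}\le\delta$. Apply Lemma~\ref{lem:dev} with $\chi_c=1$, $\Lambda\asymp1+\sqrt S$ and $R=O(\Lambda t)$. Except with probability $2\delta$,
\begin{equation}\label{eq:short}
\max_k\|w(k)-u(k)\|^2\le\delta\,\E U^2\quad\text{after }O\big((1+\sqrt{mS})\,t\big)\text{ cloud rounds}.
\end{equation}

\emph{Step 2: an ideal outer iteration for $S>n/6$.} We reduce to short problems by a proximal outer loop, in the spirit of \cite{catalyst}. We round its iterates so that the edge's samples can be reused, an idea of Saks and Zhou \cite{saks}.

Let $\lambda=\sqrt{24St/n}$ and $\alpha=\lambda/S$. Then $2\le\lambda\le\sqrt{S/2}$ and $\alpha\le1/(2\lambda)$. Start from $z_r=x_r=0$ for $r\le0$. In sweep $r$, let $y_r$ be the exact SGD trajectory from $0$, with the original steps and minibatches, for the sample losses
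\[
\phi_{r,k}(y;\xi)=(1+\lambda)\,f\Big(\frac{y+\lambda x_{r-1}(k)}{1+\lambda};\xi\Big)+\frac\alpha2\|y-z_{r-1}(k)\|^2 .
\]
These are $\alpha$-strongly convex and $(2/\lambda)$-smooth. For $k\ge1$, obtain $z_r(k)$ by rounding $y_r(k)$ to a grid of mesh $\omega=\delta^{1/4}$, with an independent uniform shift for each $(r,k)$. Put $z_r(0)=0$ and $x_r=(z_r+\lambda x_{r-1})/(1+\lambda)$. This ideal run is independent of the placement.

Use the weighted norm with $\Lambda=\lambda$, and let $e=z(k)-u(k)$. At positive indices the next error is $e-\eta_kV$, up to a rounding error of norm $2\omega\sqrt d$ per entry. Here
\[
V=\nabla f_k(x(k))-\nabla f_k(u(k))+\alpha\,\partial_1e .
\]
Since $z=x+\lambda\partial_1x$, Lemma~\ref{lem:avg} applied to $f_k$, and \eqref{eq:Gamma}, give
\[
2\ip eV\ge\tfrac32\cE_0+\alpha\Gamma_1(e)-\frac{\|e\|^2}{16S},\qquad \|V\|^2\le\tfrac32\cE_0+3\alpha^2\Gamma_1(e).
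\]
As $\alpha\le1/4$, this yields $\|e-\eta_kV\|^2\le(1+\eta_k/(16S))\|e\|^2$. Add the boundary and rounding errors by the triangle inequality, taking $r$ as the last index. Then
\begin{equation}\label{eq:outer}
\|z_r(k)-u(k)\|\le6K^2\big(e^{-r/(64\lambda)}U+2\omega\sqrt d\big).
\end{equation}
After $R=\lceil64\lambda t\rceil$ sweeps, this is at most $\eps$ for all $k$ with probability at least $1-\eps/2$. It also gives $\E\max_{r,k}\|y_r(k)\|^2=O(K^6)$.

\emph{Step 3: implementation.} A gradient step on $\phi_{r,k}$ contracts by $1-\eta_k\alpha$. To estimate $y_r(k)$, restart from $0$ at the latest $k_0$ with $\sum_{k_0\le j<k}\eta_j\ge t/\alpha$, or at $k_0=0$ if there is none. The restarted run stays within $\|y_r(k_0)\|$ of $y_r$, and ends within $\delta\|y_r(k_0)\|$ of it. Its own parameter $S$ is at most $(2/\lambda)(t/\alpha+1)\le4tS/\lambda^2=n/6$. So the protocol applies Step~1 to these windows, for all $k$ in parallel, and rounds the results on the same grids.

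Suppose these calls are given their inputs from the ideal run. Their losses then depend only on earlier minibatches and on the grid shifts, so \eqref{eq:short} applies. Each estimate is within $O(K^3\sqrt\delta)$ of $y_r(k)$, except with probability $3\delta$. A fresh random grid rounds two points at distance $s$ differently with probability at most $s\sqrt d/\omega$. So all $KR$ rounded values equal the ideal ones, except with probability $O(K^4R\sqrt d\,\delta^{1/4})\le\eps/2$. On that event, induction on $r$ shows that the protocol follows the ideal run.

The number of cloud rounds is $R\cdot O((1+\sqrt{mn})t)=O\big(t^{5/2}\sqrt{(m+1/n)S}\big)$.
\end{proof}

\section{Lower Bounds}
\subsection{Settings}
For the round bounds, a protocol may be randomized and may send arbitrary messages. A client accesses its samples, including any extra ones that it draws, through their labels and through queries for the value and gradient of their losses. There are at most $Q$ queries, and all queries and outputs have norm at most $\varrho\ge1$. The numbers $Q$ and $\varrho$ are arbitrary and affect only the dimension of the hard instance.

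On the instances below, the protocols of Theorems~\ref{thm:main} and~\ref{thm:iid} obey such bounds independently of $d$. That of Theorem~\ref{thm:finite} obeys bounds polylogarithmic in $d$ with high probability, by Lemma~\ref{lem:dev} and \eqref{eq:outer}.

To count cloud rounds we take the nodes to be the edge servers. To count edge rounds, or the rounds of cloud-based FL, we take them to be the clients. A protocol with $B$ rounds has $B+1$ \emph{phases}. Nodes are isolated during a phase and may share everything between phases.

\subsection{Results}
The first bound applies to any given partition. It combines the split chain of \cite{arjevani} with the hidden directions of \cite{woodworth}.

\begin{theorem}[Missing mass]\label{thm:lb}
Let $A_1,\dots,A_K$ be sets of samples with $P(A_j)\ge m>0$. Suppose that among any $c\ge2$ consecutive sets, each node gives probability zero to at least one. Let $\eps\le(4K)^{-3}$, and let $d$ exceed a fixed polynomial in $K$, $1/\eps$, $\varrho$ and $\log Q$. Then every $\eps$-lossless protocol has
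\[
B\ge\frac1{4c}\min\big\{mS,\sqrt{mS\tau}\big\}-2 .
\]
\end{theorem}
\begin{proof}
Put $j_0=c(B+1)$. We may assume $mS\ge16$ and $j_0+1\le mS/4$, since otherwise the bound holds. Let $v_0=w_0$ be a unit vector, and extend it to a uniformly random orthonormal system $v_0,\dots,v_K$. With $\theta=\eps/(4K^2)$ and $\psi(s)=\frac12(|s|-\theta)_+^2$, define
\[
f(w;\xi)=\frac14\sum_{j=1}^K\frac m{P(A_j)}\,\mathbf 1[\xi\in A_j]\;\psi\big(\ip{v_j-v_{j-1}}w\big).
\]
This loss is convex and $1$-smooth, and $\sigma\le1$. Let $v=v_{j_0}+v_{j_0+1}$.

\emph{The protocol does not find $v$.} For each node and each phase $p$, choose an index $s\in(c(p-1),cp]$ of a set that the node misses. Consider a modified run in which the node's oracle omits all terms $j\ge s$ during that phase. By induction on $p$, its queries depend on the random system only through $v_1,\dots,v_{s-1}$. So for a query $w$ and $j\ge s$, concentration on the sphere gives
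\[
\Pr\big[\,|\ip{v_j}w|>\theta/2\,\big]\le2\exp\big(-(d-K)\theta^2/(8\varrho^2)\big).
\]
The same holds for the output $w(K)$ and $j\ge j_0$. For $d$ as stated, none of these events occurs, except with probability $\eps/(20\varrho)$. In that case the omitted terms have zero value and gradient, because term $s$ is absent and the later terms lie in the flat part of $\psi$. The true and modified runs then coincide. Hence $\E\ip v{w(K)}\le\theta+\sqrt2\,\eps/20\le0.14\,\eps$.

\emph{The centralized sequence reaches $v$.} Let $u^0$ be the sequence \eqref{eq:sgd} for $\theta=0$. The two sample gradients differ by at most $K\theta$, so $\|u(K)-u^0(K)\|\le\eps/4$. Losslessness now gives
\begin{equation}\label{eq:small}
\E\ip v{u^0(K)}\le\sqrt2\,\eps/4+\sqrt2\,\eps+0.14\,\eps\le2\eps .
\end{equation}
In the basis $(v_j)$ we have $\E u^0(k+1)=(I-\frac14m\eta_k\mathcal L)\,\E u^0(k)$, where $\mathcal L$ is the Laplacian of the path. Thus $\E u^0(K)$ is the law of a random walk on $\mathbb Z$, folded onto $\{0,\dots,K\}$. The walk starts at $0$ and jumps in each direction with probability $m\eta_k/4$.

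Its number of jumps $\nu\le K$ has mean $mS/2\ge8$. By Chebyshev's inequality, $\nu\ge mS/4$ with probability at least $1/2$. Given such a $\nu$, let $j\in\{j_0,j_0+1\}$ have the parity of $\nu$. By the entropy bound on binomial coefficients, the walk ends at $j$ with probability at least $e^{-j^2/\nu}/(\nu+1)$. So
\[
\E\ip v{u^0(K)}\ge\frac1{4K}\exp\Big(-\frac{4(j_0+1)^2}{mS}\Big).
\]
Compare this with \eqref{eq:small} and use $\ln(1/(8K\eps))\ge\tau/2$. We get $j_0+1\ge\sqrt{mS\tau/8}$, which implies the claim.
\end{proof}

\begin{remark}\label{rem:tight}
Since $\min\{mS,\sqrt{mS\tau}\}\ge\sqrt{mS\tau}-\tau$, the following hold up to an additive $O(\tau)$.
\begin{enumerate}
\item \emph{Every label-skew partition.} Let $m$ be the smallest missing mass of an edge, and let the $A_j$ cycle through the missing sets of the $L$ edges. Then $c=L$. The optimal number of cloud rounds lies between $\Omega(\sqrt{mS\tau}/L)$ and $O(\sqrt{mS\tau})$.
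\item \emph{Minimax optimality.} Split an even number of nodes into two halves. Give each half a private class of global mass $\chi^2/2$, and share the remaining mass equally. Every node has $q\in\{0,1,2\}$ and Pearson divergence $\chi^2$, and $c=2$. Applied to edges and to clients, this shows that the terms $\chi_e\sqrt{S\tau}$ and $\chi_c\sqrt{S\tau}$ are optimal up to absolute constants.
\item \emph{Finite IID data.} Split $nL$ samples uniformly at random among the edges, and let the $A_j$ cycle through the single samples. With probability at least $1/2$, no edge holds $c=\lceil\log_2n\rceil+3$ consecutive ones. The hard distribution of losses does not depend on the split. So for fixed $L$, the term $\sqrt{S/n}$ in Theorem~\ref{thm:finite} is necessary up to logarithms. Here $\|u(k)\|\le1$, so projecting the output onto the unit ball turns a high-probability guarantee into a mean-square one.
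\end{enumerate}
\end{remark}

The logarithmic term is also necessary, by a pointer-chasing argument in the spirit of \cite{nisan}.

\begin{theorem}[IID data]\label{thm:lbiid}
Consider the standard scheme with constant step size $\eta$, and let $B\le K-2$. In sufficiently high dimension there is an instance with identical $P_i$ on which every $\eps$-lossless protocol with $B$ cloud rounds has $\eps\ge\frac12\big(\eta\beta/(4M)\big)^{B+2}$.
\end{theorem}
\begin{proof}
Let $t=B+2$, $a=(\eta/(4M))^t$ and $\theta=a/4$. Arrange the coordinates in layers $0,\dots,t$ of width $W$. A sample consists of independent uniform permutations $\pi_1,\dots,\pi_t$ of $\{1,\dots,W\}$. With $\psi$ as above, its loss is
\[
f(w;\xi)=\frac14\sum_{j=1}^t\sum_{s=1}^W\psi\big(w_{j-1,s}-w_{j,\pi_j(s)}\big).
\]
This is convex and $1$-smooth. Let $w_0$ be the unit vector at $(0,1)$, so $\sigma\le1$.

For $k=1,\dots,t$, pick a sample $\xi_k$ from the minibatch of step $k-1$. Take it under edge~1 for odd $k$ and under edge~2 for even $k$. From now on $\pi_k$ denotes the $k$-th permutation of $\xi_k$. Put $s_0=1$ and $s_k=\pi_k(s_{k-1})$. By induction, $u(k)$ vanishes beyond layer $k$, is nonnegative on layer $k$, and satisfies
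\[
u(k)_{k,s_k}\ge\frac\eta{4M}\big(u(k-1)_{k-1,s_{k-1}}-\theta\big).
\]
Hence $u(t)_{t,s_t}\ge a-\theta$.

Generate the $\pi_k$ as follows. Draw independent uniform $s_1,\dots,s_t$ and independent uniform permutations $\pi_k'$. Obtain $\pi_k$ from $\pi_k'$ by exchanging the values $s_k$ and $\pi_k'(s_{k-1})$. The oracles for $\pi_k$ and $\pi_k'$ agree unless the query exceeds $\theta/2$ in absolute value at one of the coordinates
\[
(k-1,s_{k-1}),\quad (k-1,\pi_k'^{-1}(s_k)),\quad (k,s_k),\quad (k,\pi_k'(s_{k-1})).
\]
Consider the modified run that uses $\pi_k'$ for all $k>p$ during phase $p$. In that phase, the queries to $\xi_k$ with $k>p$ are independent of $(s_{k-1},s_k)$ given the $\pi'$. For $k=p+1$, this holds because the edge with $\xi_{p+1}$ does not have $\xi_p$. The output is independent of $s_t$.

Any query or output has at most $4\varrho^2/\theta^2$ coordinates exceeding $\theta/2$ in absolute value. So for large $W$, with probability at least $3/4$, the two runs coincide and $|w(t)_{t,s_t}|\le\theta/2$. The error is then at least $5a/8$, which forces $\eps\ge a/2$.
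\end{proof}

Thus $B\ge\min\{K-1,\ \ln(1/(2\eps))/\ln(4M/(\eta\beta))-2\}$. For fixed $L$, $\eps\le1/(4K)$ and $\tau\le K$, this matches Theorem~\ref{thm:iid} up to constants.

Table~\ref{tab} applies the results to the two MNIST-style partitions of \cite{liu}. In both, each client has one of ten equally likely classes. Each edge has all ten classes (Edge-IID) or five of them (Edge-NIID). For the clients, Theorem~\ref{thm:lb} applies with $m=1/2$ and $c=2$.

\begin{table}[h]
\centering
\caption{Optimal rounds with fresh samples, constant $\eta\beta$ and $M$, $\eps\le(4K)^{-3}$ and $\tau\le K$.}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
Partition & Cloud-based FL & Hierarchical, edge rounds & Hierarchical, cloud rounds\\
\hline
Edge-IID & $\Theta(\sqrt{K\tau})$ & $\Theta(\sqrt{K\tau})$ & $\Theta(\tau)$\\
Edge-NIID & $\Theta(\sqrt{K\tau})$ & $\Theta(\sqrt{K\tau})$ & $\Theta(\sqrt{K\tau})$\\
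\hline
\end{tabular}
\end{table}

Finally, the long messages of HierTrack cannot be avoided. The next bound allows any number of rounds and full access to local samples.

\begin{theorem}[Traffic]\label{thm:bits}
Consider the standard scheme with constant step size $\eta$. Let $d\ge2$ and $\eps\le(\eta\beta)^2/(80M^4K^3d^3)$. There is an instance with identical $P_i$ on which every $\eps$-lossless protocol must, in the worst case, send $(K-1)(d-1)/2-O(1)$ bits over each link.
\end{theorem}
\begin{proof}
Write $w=(y,s)\in\mathbb R^{d-1}\times\mathbb R$ and take $w_0=0$. A sample is a pair $(a,a')$ of independent uniform vectors in $\{0,1\}^{d-1}$. With $\nu=1/(8M^2K^3d^2)$, its loss is
\[
-\ip ay+\tfrac\nu2\big(\|y\|^2+(s-\ip{a'}y)^2\big).
\]
This is convex and $2\nu d$-smooth, and $\sigma^2\le d$. Let $A_k$ and $A_k'$ be the sums of $a$ and $a'$ over minibatch $k$. We have $\|u(k)\|\le\eta K\sqrt d$. So $u(k)$ is within $2\nu\eta^2K^2d^{3/2}$ of $(\frac\eta M\sum_{j<k}A_j,\,0)$. Substituting this into the update of $s$ gives
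\[
\Big|\frac{M^2}{\nu\eta^2}\,s(K)-Y\Big|\le\frac14,\qquad Y=\sum_{0\le j<k<K}\ip{A_j}{A_k'}\in\mathbb Z .
\]
With probability at least $3/4$, the output error is at most $2\eps\sqrt d\le\nu\eta^2/(5M^2)$. The output then determines $Y$.

Cut the network at the given link. In each step, leave free the vector $a_k$ of one sample on one side and the vector $a_k'$ of one sample on the other side. Fix all other data so that the success probability remains at least $3/4$. Up to terms known to one side, $Y\bmod2$ equals $\sum_{k\ge1}\ip{\sum_{j<k}a_j}{a_k'}\bmod2$. This is the inner product of two independent uniform strings of $(K-1)(d-1)$ bits. Computing the inner product modulo $2$ of uniform $p$-bit strings with success probability $3/4$ takes $p/2-O(1)$ bits \cite{chor}.
\end{proof}

\section{Conclusions}
For smooth convex losses, a client-edge-cloud system can reproduce centralized SGD with $O(\chi\sqrt{S\tau}+\tau)$ rounds at each level, where $\chi$ is the divergence of the data below that level. Neither term can be improved in general. The guideline of \cite{liu} on IID edges therefore holds with no loss in the trained model, and the edge layer can reduce the cloud rounds exponentially. Some questions remain open. Our bounds for an individual partition differ by a factor $L$. For finite data with $S>n/6$, we lose logarithms of the dimension and do not keep the near-linear gradient count. We obtain no saving for general non-convex losses, and we have not tested HierTrack experimentally.

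\end{document}
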